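\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\scal}{scal}

\title[Short deaths and curvature]{The short deaths of one sample detect curvature only above dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
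In experiments, the short bars of a random sample predict the curvature of the disk it was drawn from, and homology in degree $0$ suffices. These disks also differ in area and in perimeter. We ask how much information about curvature is left when those two are held fixed. For $m$ uniform points on each of two compact $n$-manifolds, we determine up to constant factors the Hellinger distance between the laws of the short bars in degree $0$, up to a scale by which a positive fraction of all bars have died. From one large sample these bars detect the area of the boundary exactly when $n\geq 3$, and the total scalar curvature exactly when $n\geq 5$. On surfaces, the number of samples needed to detect curvature grows linearly with $m$. Samples from a hyperbolic disk and a flat ellipse can be coupled so that their short bars are equal with probability tending to one. We also prove that the average death vectors computed from the ranks of the distances determine the curvature of a disk, by way of its isoperimetric ratio.
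\end{abstract}

\maketitle

\section{Introduction}

The bar code of a large random sample consists mostly of short bars. Bubenik, Hull, Patel and Whittle~\cite{BHPW} argued that these carry geometric information. They sampled points from the disk $D_K$ of radius one and constant curvature $K\in[-2,2]$, and learned $K$ from the persistent homology of the Vietoris--Rips complex. One of their most accurate predictors was the average of the \emph{death vector}, which is the sorted list of the finite deaths in degree $0$. Turke\v{s}, Mont\'ufar and Otter~\cite{TMO} then found that the death vector of a single sample works well, and that accuracy drops if the short bars are discarded.

However, changing $K$ also changes the area and the perimeter of $D_K$. Suppose that two spaces agree in these respects and differ in curvature. Can the short deaths still tell them apart, and how many samples does it take?

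Here we answer this question in every dimension $n\geq2$. Our bound on the information in the short deaths applies to every statistical procedure, even one that reads them with infinite precision. Counting them attains the bound.

\subsection{Theoretical results: volume, then boundary, then curvature}

By a \emph{region} we mean a compact connected $n$-dimensional submanifold $M$, with smooth and possibly empty boundary, of a closed Riemannian $n$-manifold $\hat M$. Distances are measured in $\hat M$. Only short distances will matter, so the disks $D_K$ are examples. Let
\[
A_0(M)=\vol_n(M),\qquad A_1(M)=\vol_{n-1}(\partial M),\qquad A_2(M)=\int_M\scal .
\]
Sample $m$ independent uniform points from $M$, and let $P_M^{m,t}$ be the law of the list of deaths in degree $0$ that are at most $t$. Let $H$ denote the Hellinger distance.

\begin{theorem}\label{thm:main}
Let $M$ and $N$ be regions of dimension $n\geq 2$, with the unit of length chosen so that $M$ has volume one. Let $s\in\{0,1,2\}$ and assume that $A_i(M)=A_i(N)$ for all $i<s$. There are constants $\alpha,C>0$ such that, whenever $m^{-2}\leq t^n\leq\alpha/m$,
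\[
H^2\big(P_M^{m,t},P_N^{m,t}\big)\leq C\,m^2t^{n+2s}.
\]
If moreover $A_s(M)\neq A_s(N)$, then
\[
H^2\big(P_M^{m,t},P_N^{m,t}\big)\geq C^{-1}\min\{1,\,m^2t^{n+2s}\}.
\]
\end{theorem}

The range of $t$ starts at the scale of the first death and ends at a scale by which a positive fraction of the bars have died. Fix a sufficiently small $\alpha$, and call a death \emph{short} if it is at most $(\alpha/m)^{1/n}$.

\begin{corollary}\label{cor:test}
Let $s\in\{0,1,2\}$ be the first index for which $A_s(M)\neq A_s(N)$. Given the short deaths of $q=q(m)$ independent samples of $m$ points, one can decide between $M$ and $N$ with error probability tending to zero as $m\to\infty$ if and only if
\[
q\,m^{1-2s/n}\to\infty .
\]
\end{corollary}

Thus one sample detects volume in every dimension, the area of the boundary if and only if $n\geq3$, and the total scalar curvature if and only if $n\geq5$. In dimensions two and three the failure is complete.

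\begin{corollary}\label{cor:couple}
Let $M$ and $N$ be regions of dimension $n\in\{2,3\}$ with equal volumes and equal boundary areas. There is a $\beta>0$ such that samples of $m$ points from $M$ and $N$ can be coupled so that the $\lfloor\beta m\rfloor$ smallest entries of their death vectors are equal with probability $1-O(m^{1/2-2/n})$.
\end{corollary}

For example, $M$ may be a round sphere and $N$ a closed hyperbolic surface of the same area. Every disk $D_K$ has the area and perimeter of some flat cylinder, and for $K<0$ those of some ellipse in the plane. So an estimator that consistently recovers $K$ on the disks from the short deaths of $o(m)$ samples will report the same curvature $K$ for these flat surfaces.

\subsection{Ordinal results: the third shortest bar}

The experiments in~\cite{BHPW} were repeated with each distance replaced by its rank. This erases the area, yet the estimates of $K$ remained informative. We prove that the averaged ordinal data determine $K$, and that one entry of the death vector is enough.

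The two smallest ordinal deaths are always $1$ and $2$. The third is $4$ if the three shortest edges form a triangle, and is $3$ otherwise. Write its expectation as $3+p_m(M)$. This number does not change when $M$ is rescaled.

\begin{theorem}\label{thm:ordinal}
Let $M$ and $N$ be regions of dimension $n\geq2$ and volume one. Let $s=2$ if both are closed, and $s=1$ otherwise. There is a constant $c_{n,s}>0$ such that, as $m\to\infty$,
\[
\frac{p_m(M)}{p_m(N)}=1+\Big(c_{n,s}\big(A_s(M)-A_s(N)\big)+o(1)\Big)m^{-2s/n}.
\]
\end{theorem}

Rescaled to area one, $D_K$ has perimeter $2\sqrt\pi\cos(\sqrt K/2)$, read as $2\sqrt\pi\cosh(\sqrt{-K}/2)$ for $K<0$. Hence $K<K'$ implies $p_m(D_K)>p_m(D_{K'})$ for all large $m$. For closed surfaces $A_2$ is $4\pi$ times the Euler characteristic, which the sequence $p_m$ therefore determines. The two effects have opposite signs. More curvature lengthens the third bar on a closed surface, and shortens it on a disk, where the boundary term dominates.

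\subsection{A method for bounding the information in a bar code}

To prove the upper bound in Theorem~\ref{thm:main} we reveal more than the deaths. We reveal the connected components at scale $t$, and which deaths occurred in each. The likelihood of these data is the partition function of a gas of components that may not touch. We show that moving one sample point changes the logarithm of the likelihood ratio by at most $t^s$ times a factor depending on the sizes of the components involved. The Efron--Stein inequality then adds up the squares of these changes.

\subsection{Expected impact and limitations}

A benchmark for learning curvature from bar codes should match the volumes and boundary areas of its spaces. Once this is done, and if only short deaths are used, larger samples are worse in dimensions two and three, and averaging over many samples, as in~\cite{BHPW}, is necessary.

We prove no impossibility result for the longer deaths, for bars in positive degree, or for ordinal bar codes. We have not estimated the constants, so we make no numerical claim about samples of a given size.

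\subsection{Related work}

The theorem in~\cite{BHPW} recovers constant curvature from the most persistent \v{C}ech triangles, and G\'omez and M\'emoli~\cite{GM} obtained a version for four points and the Vietoris--Rips complex. Curvature corrections to expected values are known for nearest neighbor distances~\cite{PM}, distance distributions~\cite{MN} and Voronoi cells~\cite{CCE}. Hayashi, Nomoto and Suzuki~\cite{HNS} computed such a correction for counts of three-point subgraphs on closed manifolds and used it to recover the Euler characteristic. Lemma~\ref{lem:pairs} is an expansion of this known kind. Such expansions describe particular statistics, and do not limit what other statistics can do.

Bobrowski and Skraba~\cite{BS}, and Lim, Bobrowski and Skraba~\cite{LBS}, proved that the limiting distribution of the ratios of deaths to births does not depend on the sampled space or density. Corollary~\ref{cor:couple} gives a much stronger form of universality, equality of the unnormalized lists, for the narrower class of short bars in degree $0$ of uniform samples. Dubin, Gorski and Michelen~\cite{DGM} distinguish manifolds using the giant component of a random geometric graph, which appears only at scales above ours. Liu, Mohanty, Schramm and Yang~\cite{LMSY} bound the total variation distance between sparse geometric graphs and Erd\H{o}s--R\'enyi graphs when the dimension grows. The recursion in Section~\ref{sec:likelihood} adapts the Kirkwood--Salsburg equations~\cite[Chapter 4]{Ruelle}.

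\section{Background}

In this section we collect the facts we need from persistent homology, statistics and geometry. References are \cite{BLM,Tsybakov} for statistics and \cite{Chavel} for geometry.

The letters $C$ and $c$ denote positive constants that depend only on the two regions and may change from line to line. They never depend on $\alpha$. The scale $t$ is smaller than such a constant, which in Theorem~\ref{thm:main} is ensured by taking $\alpha$ small. The volume of the unit ball in $\R^n$ is $\omega$.

\subsection{Deaths and spanning trees}

For a finite set of points, let $\cG_t$ be the graph joining the pairs at distance at most $t$. The deaths in degree $0$ that are at most $t$ are the edge lengths of the minimal spanning trees of the components of $\cG_t$. In a random sample all distances are almost surely distinct, so these trees are unique.

Given a tree whose vertices are points of a metric space, call a pair of vertices \emph{proper} if their distance is at least the length of every edge on the path between them. The tree is a minimal spanning tree of its vertices if and only if all pairs are proper.

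\subsection{Hellinger distance}

For probability measures $P$ and $Q$, let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Applying a function to the data does not increase $H$. For $q$ independent copies, $1-H^2$ is raised to the power $q$. The total variation distance lies between $H^2$ and $\sqrt{1-(1-H^2)^2}\leq\sqrt2H$.

If the means of a statistic under $P$ and $Q$ differ by $\Delta$, and its variances are $\sigma_P^2$ and $\sigma_Q^2$, then
\begin{equation}\label{eq:meanvar}
\Delta^2\leq4H^2(P,Q)\big(\sigma_P^2+\sigma_Q^2+\Delta^2/2\big).
\end{equation}
To see this, center the statistic at the midpoint of its two means, integrate it against $(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$, and use the Cauchy--Schwarz inequality.

\subsection{The Efron--Stein inequality}

\begin{theorem}[{\cite[Theorem 3.1]{BLM}}]\label{thm:ES}
Let $f$ be a square integrable function of independent variables $X_1,\dots,X_m$. Let $f^{(i)}$ be its value when $X_i$ is replaced by an independent copy, and let $f_i$ be any square integrable function of the variables other than $X_i$. Then
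\[
\Var f\leq\sum_i\E\big(f-f^{(i)}\big)_+^2\leq\sum_i\E(f-f_i)^2 .
\]
\end{theorem}

\subsection{Geometry at small scales}

The following estimates are uniform on a closed manifold. The Jacobian of the exponential map at $v$ is
\begin{equation}\label{eq:jac}
1-\tfrac16\Ric(v,v)+O(|v|^3),
\end{equation}
and it is unchanged when the geodesic is reversed. For two vectors at the same point,
\begin{equation}\label{eq:dist}
d(\exp v,\exp w)^2=|v-w|^2-\tfrac13\sec(v,w)\,|v\wedge w|^2+O\big((|v|+|w|)^5\big).
\end{equation}

A \emph{frame} is a linear isometry $u$ from $\R^n$ to a tangent space. For $v\in\R^n$, let $u\cdot v$ be the frame obtained by parallel transport for unit time along the geodesic with initial velocity $u(v)$. For small $p,v\in\R^n$ we have $(u\cdot p)\cdot v=(u\cdot p')\circ U$ with $U$ orthogonal and
\begin{equation}\label{eq:compose}
|p'-p-v|\leq C|p||v|(|p|+|v|),\qquad |U-\mathrm{id}|\leq C|p||v| .
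\end{equation}
Indeed, $p'-p-v$ and $U-\mathrm{id}$ are smooth in $(p,v)$ and vanish when $p=0$ or $v=0$. The first has no quadratic term, because the Christoffel symbols vanish at the origin of normal coordinates.

\section{Geometry of small trees}\label{sec:trees}

In this section we show that a small random tree behaves in the same way in $M$ and in $N$, except on an event of probability of order $t^s$. Here and in Section~\ref{sec:likelihood}, both regions have volume one, $s\in\{1,2\}$, and $A_1(M)=A_1(N)$ if $s=2$.

\subsection{Trees and their developments}

Let $T$ be a rooted tree with $|T|=j$ vertices. Direct its edges away from the root, and let each carry a vector in $\R^n$ of length at most $t$. The \emph{flat development} places the vertex $a$ at the sum $x_a$ of the vectors on the path from the root to $a$. Given a frame $u$ of $\hat M$, assign $u$ to the root, and assign $u_b=u_a\cdot v$ to $b$ if the edge from $a$ to $b$ carries $v$. The \emph{development from $u$} places $a$ at the base point $y_a$ of $u_a$. We write $y_a'$ for the development from a frame $u'$ of $\hat N$.

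In a \emph{random tree} the vectors are independent and each edge is of one of three kinds. A \emph{fixed} edge has a given vector. A \emph{spherical} edge has a given positive length and a uniform direction. A \emph{free} edge has a vector that is uniform in the ball of radius $t$. A \emph{test} is a statement of one of the following types.
\begin{enumerate}
\item[(a)] A given vertex lies in the region.
\item[(b)] Two given vertices, with a free edge on the path between them, are at distance at most $t$.
\item[(c)] A given subtree with spherical edges is a minimal spanning tree of its vertices.
\end{enumerate}

We will prove the following.

\begin{proposition}\label{prop:tests}
There are a constant $\gamma\geq2$ and a coupling of a uniform frame $u$ over $M$ with a uniform frame $u'$ over $N$ with the following property. For every random tree $T$ independent of $(u,u')$, the probability that some test has different outcomes for $y$ and $y'$ is at most $\gamma^{|T|}t^s$.
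\end{proposition}

The spherical edges may have very different lengths, and the bound must not depend on them. The next two lemmas achieve this by measuring errors against the second longest edge of a path.

\begin{lemma}\label{lem:develop}
Assume that $jt\leq c$. Let $a,b$ be vertices, and let $\ell'$ be the second largest edge length on the path between them, or $0$ if the path has one edge. In the normal coordinates given by $u_a$, the point $y_b$ lies within $Cj^3t^2\ell'$ of $x_b-x_a$.
\end{lemma}

\begin{proof}
Since $(u\cdot v)\cdot(-v)=u$, we may take $a$ as the root. Let $v_1,\dots,v_k$ be the vectors along the path, and let $\epsilon=\sum_{i<l}|v_i||v_l|\leq j^2t\ell'$. Write the frame after $i$ steps as $(u_a\cdot p_i)\circ U_i$, where $|p_i|\leq|v_1|+\dots+|v_i|$. Apply \eqref{eq:compose} to $p_i$ and $U_iv_{i+1}$. We obtain $|U_{i+1}-U_i|\leq C|p_i||v_{i+1}|$, so $|U_i-\mathrm{id}|\leq C\epsilon$ for all $i$. Therefore
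\[
|p_{i+1}-p_i-v_{i+1}|\leq C\epsilon|v_{i+1}|+Cjt\,|p_i||v_{i+1}| .
\]
The sum of these errors is at most $Cjt\epsilon$.
\end{proof}

\begin{lemma}\label{lem:ties}
Consider the flat development of a path from $a$ to $b$ with $k\geq2$ spherical edges, whose two largest lengths are $\ell\geq\ell'$. Let $D=|x_b-x_a|$ and $\delta>0$. The probability that $|D-\ell|\leq\delta\ell'$ and that all pairs other than $\{a,b\}$ are proper is at most $Ck^2\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta\leq1/20$. Let $\eta=\ell'/20$. We claim that, on the event in question, some vertex is farther than $\eta$ from the line through $x_a$ and $x_b$.

Suppose not. Let $\xi$ be the coordinate along the line, with $\xi_a=0$ and $\xi_b=D$. Let a longest edge go from $a^*$ to $b^*$. Reversing the path if necessary, we may assume that an edge of length $\ell'$ lies between $a$ and $a^*$. Every vertex $i\neq a$ between $a$ and $a^*$, including $a^*$, forms a proper pair with $b$, so $|\xi_i-D|\geq\ell-\eta$. We have $\xi_a\leq D-\ell+\eta$, and no edge can jump a gap of length $2(\ell-\eta)$. Hence $\xi_{a^*}\leq D-\ell+\eta\leq2\eta$. The same argument from the other end gives $\xi_{b^*}\geq\ell-\eta$, and so $\xi_{a^*}\geq-\eta$. Thus $|x_{a^*}-x_a|\leq3\eta<\ell'$. But $\{a,a^*\}$ is proper, which proves the claim.

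It follows that the vector $v$ of some edge has a component of length at least $\eta/k$ orthogonal to $x_b-x_a$. For each choice of this edge, condition on the other vectors. Let $w$ be their sum, which we may assume is nonzero. The angle $\varphi\in[0,\pi]$ between $v$ and $w$ has a bounded density. The distance $D=|v+w|$ is monotone in $\varphi$, and $|dD/d\varphi|=|v\wedge w|/D$ is the length of the orthogonal component of $v$. So the angles for which this length is at least $\eta/k$ and $|D-\ell|\leq\delta\ell'$ have measure at most $40k\delta$. Summing over the edges completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
There is nothing to prove if $2^jt^2\geq1$. So we may assume $j\leq2\log_2(1/t)$, and then $j^3t$ is small. It suffices to give a bound of the form $Cj^Ct^s$ for each type of test.

For types (b) and (c) we compare each development with the flat one. By Lemma~\ref{lem:develop}, a test of type (b) can change only if $|x_b-x_a|$ is within $Cj^3t^3$ of $t$. Conditionally on all vectors except that of one free edge on the path, this has probability at most $Cj^3t^2$.

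Suppose that a test of type (c) changes. If it holds for $x$, choose a pair that is not proper for $y$. If it fails for $x$, choose a pair that is not proper for $x$ and is joined by as few edges as possible. In both cases Lemma~\ref{lem:develop} shows that the event of Lemma~\ref{lem:ties} occurs for this pair with $\delta=Cj^3t^2$. There are at most $j^2$ pairs.

It remains to treat type (a). Let $h$ and $h'$ be the distances from the two roots to the boundaries. If both exceed $jt$, all vertices lie in the regions. This fails with probability at most $Cjt$, so for $s=1$ any coupling will do.

Let $s=2$ and suppose that the boundaries are nonempty. Near $0$, both $h$ and $h'$ have density $A_1+O(h)$. So under a maximal coupling, the event that $h\neq h'$ and $\min\{h,h'\}\leq jt$ has probability at most $Cj^2t^2$. Near the boundary, let $e\in\R^n$ be the gradient of $h$ written in the frame $u$. Given the base point, $e$ is a uniform unit vector. When $h=h'$ is small we couple the frames so that $e=e'$. By Lemma~\ref{lem:develop}, if $h=h'\leq jt$ then the signed distances from $y_a$ and $y'_a$ to the boundaries are both
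\begin{equation}\label{eq:signed}
h+\langle e,x_a\rangle+O(j^3t^2).
\end{equation}
Since $h$ has a bounded density near $0$, their signs differ with probability at most $Cj^3t^2$.
\end{proof}

We will use the proposition in the following form. Let $J$ be the product of the Jacobians \eqref{eq:jac} along $k$ of the edges, so that $2^{-k}\leq J\leq2^k$ and $|J-1|\leq C^kt^2$. Let $\chi\in[-1,1]$ be a function of the outcomes of the tests. Primes denote the same quantities for $N$. For random variables $W,W'$ bounded in absolute value by $w$,
\begin{equation}\label{eq:use}
\E\,|J\chi W-J'\chi'W'|\leq C^{k+1}\big(w\,\gamma^{|T|}t^s+\E|W-W'|\big).
\end{equation}

\subsection{Pairs and triangles}

Let $F_M(t)$ be the probability that two uniform points of $M$ are within distance $t$. Let $G_M(t)$ be the probability that three uniform points have diameter at most $t$. Let $v$ and $w$ be independent and uniform in the unit ball of $\R^n$, and let $\mathcal E$ be the event $|v-w|\leq1$. Put $\tau=\PP(\mathcal E)$ and $\theta=\E\,v_1^+$, where $v_1^+$ is the positive part of the first coordinate.

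\begin{lemma}\label{lem:pairs}
We have
\[
F_M(t)=\omega t^n\Big(1-\theta A_1t-\frac{A_2}{6(n+2)}t^2+O(t^3)\Big).
\]
Furthermore $G_M/F_M^2=\tau\big(1+b_1A_1t+O(t^2)\big)$, and $G_M/F_M^2=\tau\big(1+b_2A_2t^2+o(t^2)\big)$ if $M$ is closed. The constants $b_1,b_2$ are positive and depend only on $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac}, the mean volume of a ball of radius $t$ in $\hat M$ centered in $M$ is the stated expression without the term in $A_1$. We must subtract $\omega t^n(1+O(t^2))$ times the probability that a geodesic segment with velocity $u(tv)$ ends outside $M$. Integrate the starting point over all of $\hat M$. Since the geodesic flow preserves Liouville measure, the mean number of exits from $M$ is the outward flux through $\partial M$, which is $\theta A_1t$ (Santal\'o's formula). For a segment that meets $\partial M$ at most once, the number of exits is the indicator of starting inside and ending outside. A segment that meets $\partial M$ twice makes an angle $O(t)$ with it at every meeting, by Rolle's theorem. Such segments carry flux $O(t^3)$. This proves the first formula.

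For $G_M$, develop a root with two free edges $tv$ and $tw$. Since $\PP(\mathcal E\mid v)$ is a strictly decreasing function of $|v|$, conditioning on $\mathcal E$ strictly decreases the means of $v_1^+$ and $|v|^2$. By \eqref{eq:jac}, \eqref{eq:dist} and \eqref{eq:signed},
\[
G_M(t)=\tau\omega^2t^{2n}\big(1-A_1t\,\E[\max\{v_1^+,w_1^+\}\mid\mathcal E]+O(t^2)\big).
\]
So $b_1=2\theta-\E[\max\{v_1^+,w_1^+\}\mid\mathcal E]\geq2\theta-2\E[v_1^+\mid\mathcal E]>0$.

Now let $M$ be closed. By \eqref{eq:dist}, the two leaves are within distance $t$ when
\[
|v-w|^2\leq1+\tfrac13t^2\sec(u(v),u(w))\,|v\wedge w|^2+O(t^3).
\]
Use polar coordinates for $v-w$, and note that the mean of the sectional curvature over $u$ is $A_2/(n(n-1))$ for any independent vectors $v,w$. The probability of this event is then $\tau(1+\rho A_2t^2+o(t^2))$, where $\rho\geq0$ depends only on $n$. Including the two Jacobians gives
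\[
b_2=\rho+\frac1{3n}\big(\E|v|^2-\E[\,|v|^2\mid\mathcal E]\big)>0. \qedhere
\]
\end{proof}

\section{Likelihood of the short deaths}\label{sec:likelihood}

In this section we write down the joint density of the components of $\cG_t$ and their deaths. We then show that one component has little influence on the ratio of these densities for $M$ and $N$.

\subsection{Blocks and their measures}

A \emph{block} $B$ is a set of $|B|=j\geq1$ labels together with lengths $0<\ell_1<\dots<\ell_{j-1}\leq t$. Fix a root in $B$. Choose uniformly a tree on $B$ and a bijection from its edges to the lengths. Make all edges spherical and develop the tree from a uniform frame over $M$. Let $J$ be the product of all the Jacobians. Let $\chi$ indicate that the vertices lie in $M$ and that the tree is their minimal spanning tree. Define a measure $\nu_B$ on $M^B$ by
\[
\int\phi\,d\nu_B=\E[J\chi\,\phi(y)] .
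\]
It does not depend on the root, because reversing a geodesic segment preserves both Liouville measure and the Jacobian. By polar coordinates, the volume measure on the configurations in $M^B$ with $\cG_t$ connected equals
\[
\int c_B\,\nu_B\;d\ell_1\cdots d\ell_{j-1},\qquad c_B=j^{j-2}(j-1)!\prod_in\omega\ell_i^{n-1},
\]
where the $\ell_i$ are the deaths of the configuration.

A \emph{family} $I$ is a finite set of blocks with disjoint label sets. Let $Z_M(I)$ be the mass, under $\prod_{B\in I}\nu_B$, of the configurations in which points of different blocks are more than $t$ apart. The components of $\cG_t$ for a sample, each with its deaths, form a random family $\cI$. Its density, with respect to counting measure on partitions and Lebesgue measure on lengths, is $Z_M(I)\prod_Bc_B$. The factors $c_B$ do not depend on the region. So the likelihood ratio is
\[
L(I)=Z_M(I)/Z_N(I),
\]
which we set equal to $0$ if $Z_N(I)=0$.

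Let $\Lambda\geq8$ be a large constant. Call $I$ \emph{sparse} if
\[
\lambda(I):=t^n\sum_{B\in I}\Lambda^{|B|}\leq1 .
\]
The constants $C$ in this section do not depend on $\Lambda$. We choose $\Lambda$ to be at least twice each of them, so that $\sum_{B\in I}C^{|B|}t^n\leq\lambda(I)/2$. Our goal is the following.

\begin{proposition}\label{prop:ratio}
If $I$ is sparse then $Z_M(I)$ and $Z_N(I)$ are positive, and for every $B\in I$,
\[
|\log L(I)-\log L(I\setminus B)|\leq C^{|B|}t^s .
\]
\end{proposition}

\begin{lemma}\label{lem:mass}
Let $|B|=j$. Under $\nu_B$ each point has density at most $2^j$. If $2^jt^n\leq1$ then the total mass of $\nu_B$ is at least $C^{-j}$.
\end{lemma}

\begin{proof}
For the first claim take the point as the root. For the second, note that $j^3t$ is small. With probability $(j-1)!/j^{j-2}\geq e^{-j}$ the tree is a path starting at the root. With probability at least $C^{-j}$ all directions lie in a fixed cap in which inner products are at least $1/2$. With probability at least $1/2$ the root is farther than $jt$ from $\partial M$. Suppose that these three independent events occur. If the two longest edges between $a$ and $b$ have lengths $\ell\geq\ell'$, then projecting to the longest edge gives $|x_b-x_a|\geq\ell+\ell'/2$. By Lemma~\ref{lem:develop} all pairs are proper for $y$, so $\chi=1$.
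\end{proof}

\subsection{Room for one more block}

If $Z(I)>0$, normalize the measure defining $Z(I)$ to obtain a random configuration. Say that it \emph{avoids} a finite set $y\subset\hat M$ if none of its points is within distance $t$ of $y$, and let $V_I(y)$ be the probability of this. For $B\in I$ put
\begin{equation}\label{eq:R}
R(I,B)=\frac{Z(I)}{Z(I\setminus B)}=\int V_{I\setminus B}(z)\,d\nu_B(z).
\end{equation}

\begin{lemma}\label{lem:room}
If $I$ is sparse then $Z(I)>0$, and $C^{-|B|}\leq R(I,B)\leq2^{|B|}$ for all $B\in I$.
\end{lemma}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:mass}. We prove the rest by induction on the number of blocks, together with the inequality
\begin{equation}\label{eq:half}
V_I(y\cup\{x\})\geq\tfrac12V_I(y)-(|y|+1)t^n
\end{equation}
for all $y$ and all points $x$. For the empty family $Z=V=1$.

Let $B\in I$, $j=|B|$ and $I'=I\setminus B$. Iterating \eqref{eq:half} for $I'$ gives, for any set $z$ of $j$ points,
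\begin{equation}\label{eq:iterate}
V_{I'}(y\cup z)\geq2^{-j}V_{I'}(y)-2(|y|+j)t^n .
\end{equation}
Since $t^n\leq8^{-j}$, the case $y=\emptyset$ gives $V_{I'}(z)\geq2^{-j-1}$. By Lemma~\ref{lem:mass}, $R(I,B)\geq C^{-j}$, and so $Z(I)>0$.

Next,
\[
V_I(y)=\frac1{R(I,B)}\int\one[z\text{ avoids }y]\;V_{I'}(y\cup z)\,d\nu_B(z).
\]
Here $R(I,B)$ is at most the mass of $\nu_B$, and the fraction of this mass that does not avoid $y$ is at most $C^j|y|t^n$. So \eqref{eq:iterate} yields
\[
V_{I'}(y)\leq C^j\big(V_I(y)+(|y|+1)t^n\big).
\]
The probability that the configuration avoids $y$ and that the block $B$ comes within $t$ of $x$ is at most $C^jt^nV_{I'}(y)$. Summing over $B$, we get
\[
V_I(y)-V_I(y\cup\{x\})\leq\big(V_I(y)+(|y|+1)t^n\big)\sum_{B\in I}C^{|B|}t^n .
\]
The last sum is at most $1/2$, which gives \eqref{eq:half} for $I$.
\end{proof}

\subsection{Comparing the two regions}

For a set $Y$ of vertices of a tree, let $y_Y$ and $y'_Y$ be their positions in the developments from the coupled frames of Proposition~\ref{prop:tests}.

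\begin{lemma}\label{lem:compare}
Let $I$ be sparse.
\begin{enumerate}
\item[(a)] For $B\in I$ we have $|R_M(I,B)-R_N(I,B)|\leq C^{|B|}t^s$.
\item[(b)] For every random tree $T$ and every set $Y$ of its vertices,
\[
\E\,\big|V_I^M(y_Y)-V_I^N(y'_Y)\big|\leq2^{|Y|}\gamma^{|T|}\lambda(I)\,t^s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of blocks, the empty family being trivial. Part (a) follows from \eqref{eq:R}, \eqref{eq:use} and part (b) for $I\setminus B$, with a constant that does not depend on $I$.

For (b), we may condition on the vectors and assume that all edges of $T$ are fixed. We use a second induction on $|Y|$, the case $Y=\emptyset$ being trivial. Let $a\notin Y$. By inclusion--exclusion,
\begin{equation}\label{eq:KS}
V_I(y_{Y\cup\{a\}})=V_I(y_Y)+\sum_{\emptyset\neq S\subset I}(-1)^{|S|}\Theta_S ,
\end{equation}
where $\Theta_S$ is the probability that the configuration avoids $y_Y$ and that every block of $S$ comes within $t$ of $y_a$. That is,
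\[
\Theta_S=\frac{Z(I\setminus S)}{Z(I)}\int V_{I\setminus S}(y_Y\cup z)\prod_{B\in S}d\nu_B(z_B),
\]
the integral being over those $z=(z_B)_{B\in S}$ whose blocks avoid $y_Y$, avoid one another, and come within $t$ of $y_a$.

Let $k=\sum_{B\in S}|B|$. The factor before the integral is a product of $|S|$ reciprocals of ratios \eqref{eq:R} for subfamilies of $I$. By Lemma~\ref{lem:room} and part (a), it is at most $C^k$, and its values for $M$ and $N$ differ by at most $C^kt^s$.

Split the integral into at most $2^k$ terms, according to the least label in each block whose point is within $t$ of $y_a$. Take this label as the root of its block, and join it to $a$ by a free edge. This gives a random tree with $|T|+k$ vertices. The term becomes
\[
(\omega t^n)^{|S|}\;\E\big[J\chi\,V_{I\setminus S}(y_{Y^*})\bigm|u\big].
\]
Here $Y^*$ consists of $Y$ and the $k$ new vertices, $J$ is the product of the Jacobians along the $k$ new edges, and the expectation includes the choice of the trees on the blocks. The indicator $\chi$ is a function of tests. Indeed, every distance that it compares with $t$ is from a new vertex to a vertex outside its block, and the path between these contains a free edge.

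Now apply \eqref{eq:use}, and part (b) for $I\setminus S$ with $\lambda(I\setminus S)\leq1$. We obtain
\begin{equation}\label{eq:theta}
\Theta_S\leq\prod_{B\in S}C^{|B|}t^n,\qquad
\E\,|\Theta_S^M-\Theta_S^N|\leq2^{|Y|}\gamma^{|T|}t^s\prod_{B\in S}C^{|B|}t^n .
\end{equation}
The sum of these products over nonempty $S$ is at most $e^{\lambda(I)/2}-1\leq\lambda(I)$. So the sum in \eqref{eq:KS} contributes at most $2^{|Y|}\gamma^{|T|}\lambda(I)t^s$ to the mean difference. By the second induction, so does $V_I(y_Y)$. This proves (b) for $Y\cup\{a\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
We have $L(I)/L(I\setminus B)=R_M(I,B)/R_N(I,B)$. Apply Lemma~\ref{lem:room} and Lemma~\ref{lem:compare}(a).
\end{proof}

\section{Testing for curvature using deaths}

In this section we prove the results stated in the introduction.

\subsection{The upper bound}\label{sec:upper}

For $s=0$ the bound is trivial, since $m^2t^n\geq1$. Let $s\in\{1,2\}$. Let $\kappa$ be a constant bounding the number of points, pairwise more than $t$ apart, in a ball of radius $t$. Put $\Lambda_1=\Lambda^{\kappa+1}$, and call a family $I$ \emph{good} if $t^n\sum_{B\in I}\Lambda_1^{|B|}\leq1/2$. Good families are sparse. From now on constants may depend on $\Lambda$.

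\begin{lemma}\label{lem:good}
Let $W_j$ be the number of blocks of $\cI$ of size $j$. Then $\E W_j\leq m(Cmt^n)^{j-1}$. If $\alpha$ is small and $t^n\leq\alpha/m$, then $\cI$ is good with probability at least $1-m^{-5}$.
\end{lemma}

\begin{proof}
Summing over spanning trees, the expected number of sets of $j$ labels on which $\cG_t$ is connected is at most $\binom mjj^{j-2}(Ct^n)^{j-1}\leq\mu_j:=m(Cmt^n)^{j-1}$. Disjoint sets of labels are independent. So $\PP(W_j\geq r)\leq\mu_j^r/r!\leq(e\mu_j/r)^r$ for every positive integer $r$.

Let $r_j=\frac m{2\alpha}(2\Lambda_1)^{-j}$. If $W_j\leq r_j$ for all $j$, then $\cI$ is good. We have $e\mu_j/r_j\leq(C\alpha)^j$, and hence $\PP(W_j>r_j)\leq(C\alpha)^{j\lceil r_j\rceil}$. Either $(2\Lambda_1)^j\geq\sqrt m$ or $r_j\geq\sqrt m$, so $j\lceil r_j\rceil\geq c\log m$. For small $\alpha$ each of these $m$ probabilities is at most $m^{-6}$.
\end{proof}

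Sample from $N$, and apply Theorem~\ref{thm:ES} to $f=\sqrt{L(\cI)}$. Suppose that $\cI$ is good, and let $\cI'$ be the family after the $i$th point is resampled. Let $j$ be the size of the block of $\cI$ containing $i$. Let $b$ be the largest size of a block of $\cI$ that comes within $t$ of the new point, or $0$ if there is none. There are at most $\kappa$ such blocks.

Thus $\cI$ and $\cI'$ have the same blocks outside a set of at most $j+\kappa b$ labels. It follows that
\[
\lambda(\cI')\leq\lambda(\cI)+t^n\Lambda^{j+\kappa b}\leq\lambda(\cI)+t^n\Lambda_1^{\max\{j,b\}}\leq1 .
\]
So both families are sparse. Remove the differing blocks from each, one at a time, using Proposition~\ref{prop:ratio}. Since $\cI'=\cI$ when $j=1$ and $b=0$, we get
\[
\big(f-f^{(i)}\big)_+^2\leq L(\cI)\big(\log L(\cI)-\log L(\cI')\big)^2\leq L(\cI)\,t^{2s}\big(C^j\one[j\geq2]+C^b\one[b\geq1]\big).
\]
The new point comes within $t$ of a given block $B$ with probability at most $C|B|t^n$. If $\cI$ is not good we use $(f-f^{(i)})_+^2\leq L(\cI)$. For every nonnegative $\phi$ we have $\E_N[L(\cI)\phi(\cI)]\leq\E_M\phi(\cI)$. Summing over $i$ and applying Lemma~\ref{lem:good} to $M$ gives
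\[
\Var_Nf\leq m^{-4}+t^{2s}\,\E_M\Big[\sum_{j\geq2}C^jW_j+mt^n\sum_{j\geq1}C^jW_j\Big]\leq m^{-4}+Cm^2t^{n+2s}
\]
for small $\alpha$. Since $Z_N$ is positive on good families, $\E_Nf^2\geq1-m^{-5}$. The deaths up to $t$ are a function of $\cI$, so
\[
H^2\big(P_M^{m,t},P_N^{m,t}\big)\leq1-\E_Nf\leq1-(\E_Nf)^2\leq m^{-5}+\Var_Nf .
\]
Finally, $t^n\geq m^{-2}$ implies $m^2t^{n+2s}\geq m^{-4s/n}\geq m^{-4}$. This proves the upper bound.

\subsection{The lower bound}\label{sec:lower}

For a set $S$ of labels, let $\Xi(S)$ be $|S|$ minus the number of components of $\cG_t$ on $S$. For the whole sample, $\Xi$ is the number of deaths up to $t$. By M\"obius inversion,
\[
\Xi=\sum_S\phi(S),\qquad\phi(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\Xi(S').
\]
Since $\Xi$ is additive over components, $\phi(S)=0$ unless $\cG_t$ is connected on $S$. For single points $\phi$ is zero, and for pairs it is the indicator of an edge. For $|S|=j$ we have $|\phi(S)|\leq j2^j$, and so $|\E\phi(S)|\leq j^{j-2}C^jt^{n(j-1)}$.

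Divide $\phi(S)$ equally among the spanning trees of $\cG_t$ on $S$, and develop each of the $j^{j-2}$ possible trees with free edges. For $s\geq1$, \eqref{eq:use} gives
\[
|\E_M\phi(S)-\E_N\phi(S)|\leq j^{j-2}C^jt^{n(j-1)+s},
\]
and for $s=0$ this follows from the previous bound. Summing over $j\geq3$,
\[
\E_M\Xi-\E_N\Xi=\binom m2\big(F_M(t)-F_N(t)\big)+O(m^3t^{2n+s}).
\]
Assume that $A_s(M)\neq A_s(N)$. Then $|F_M-F_N|\geq ct^{n+s}$, by Lemma~\ref{lem:pairs} if $s\geq1$ and because $F\sim\omega t^n/A_0$ if $s=0$. Deleting a point changes $\Xi$ by at most its degree in $\cG_t$, whose second moment is at most $Cmt^n$. So for small $\alpha$, using Theorem~\ref{thm:ES},
\begin{equation}\label{eq:count}
|\E_M\Xi-\E_N\Xi|\geq c\,m^2t^{n+s},\qquad\Var\Xi\leq Cm^2t^n .
\end{equation}
The lower bound now follows from \eqref{eq:meanvar}. Together with Section~\ref{sec:upper}, this proves Theorem~\ref{thm:main}.

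\subsection{The number of samples}

Now let $t^n=\alpha/m$, so that $m^2t^{n+2s}=\alpha^{1+2s/n}m^{1-2s/n}$.

\begin{proof}[Proof of Corollary~\ref{cor:test}]
If $qm^{1-2s/n}\to\infty$, compare the average of $\Xi$ over the samples with the midpoint of its two means. By \eqref{eq:count} and Chebyshev's inequality the error probability tends to zero.

Otherwise $qm^{1-2s/n}$ is bounded along a subsequence, which forces $n\leq2s$. Theorem~\ref{thm:main} gives $H^2\leq C\alpha m^{1-2s/n}\leq1/2$. So $(1-H^2)^q\geq e^{-2qH^2}$ stays away from zero along the subsequence, and the total variation distance stays away from one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:couple}]
Rescale both regions to volume one. By Theorem~\ref{thm:main} with $s=2$, the samples can be coupled so that their lists of short deaths are equal with probability $1-O(m^{1/2-2/n})$. Section~\ref{sec:lower} gives $\E\Xi=\binom m2F(t)+O(m^3t^{2n})\geq2\beta m$ for some $\beta>0$, and $\Var\Xi\leq Cm$. So the lists have at least $\beta m$ entries with probability $1-O(1/m)$.
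\end{proof}

\begin{remark}
The information is lost in passing to the deaths. The distances below $t$ do distinguish $D_K$, for $K\neq0$, from a flat surface. With probability tending to one the sample contains four points that are pairwise within $t$. Their Cayley--Menger determinant is zero on a flat surface, and is almost surely nonzero on $D_K$. The edge lengths of a tree satisfy no such equation.
\end{remark}

\subsection{Using only the ranks of the distances}

We now apply Section~\ref{sec:likelihood} to families of blocks of size one.

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Write $Z_i$ and $V_i$ for a family of $i$ single points at scale $t$, and let $R_i=Z_{i+1}/Z_i=\int_MV_i$. Define $t_m$ by $t_m^n=m^{-2}\log^2m$, and let $t\leq t_m$. Put $\varepsilon=mt^n$ and $\mu=\omega m^2/2$. Then $m\varepsilon^2\to0$, and the families with $i\leq m$ are sparse. All estimates below are uniform in $t\leq t_m$. By Lemma~\ref{lem:pairs} there are numbers $f$ and $g$ with
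\[
F_M-F_N=(f+o(1))\,\omega t^{n+s},\qquad G_M-G_N=(g+o(1))\,\tau\omega^2t^{2n+s},
\]
and $g-2f=b_s\big(A_s(M)-A_s(N)\big)$.

We first estimate $Z_{m-3}$. On developments of trees with at most three vertices, $V_i=1+O(\varepsilon)$ by \eqref{eq:KS} and \eqref{eq:theta}, and the mean difference between $V_i^M$ and $V_i^N$ is $O(\varepsilon t^s)$ by Lemma~\ref{lem:compare}(b). Integrate \eqref{eq:KS} with $Y=\emptyset$ and $T$ a single vertex. Each of the $i$ terms with $|S|=1$ is
\[
\iint_{d(x,z)\leq t}\frac{V_{i-1}(z)}{R_{i-1}}=F(t)+\iint_{d(x,z)\leq t}\Big(\frac{V_{i-1}(z)}{R_{i-1}}-1\Big).
\]
The last integral is $O(\varepsilon t^n)$, and by \eqref{eq:use} its values for $M$ and $N$ differ by $O(\varepsilon t^{n+s})$. We bound the terms with $|S|\geq2$ by \eqref{eq:theta}. Thus
\[
R_i=1-iF+O(\varepsilon^2),\qquad R_i^M-R_i^N=-i(F_M-F_N)+O(\varepsilon^2t^s).
\]
Taking logarithms and summing over $i<m-3$ gives
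\begin{equation}\label{eq:Z}
Z_{m-3}=(1+o(1))e^{-\mu t^n},\qquad
Z^M_{m-3}-Z^N_{m-3}=e^{-\mu t^n}t^s\big(-f\mu t^n+o(1+\mu t^n)\big).
\end{equation}

The sides of a triple $y$ of diameter $t$ are the three shortest edges exactly when all other distances exceed $t$. This has probability $Z_{m-3}V_{m-3}(y)$. Diameters above $t_m$ contribute at most $m^3Z_{m-3}(t_m)$ to $p_m$, which is smaller than any power of $m^{-1}$. Up to this error,
\[
p_m=\binom m3\int_0^{t_m}Z_{m-3}(t)\,\psi(t)\,dt,\qquad\psi(t)=3n\omega^2t^{2n-1}\,\E[J\chi V_{m-3}(y)] .
\]
Here we develop a root with one spherical edge of length $t$ and one free edge. The factor $\chi$ indicates that the vertices lie in the region and that the two leaves are within $t$. With $V_{m-3}$ replaced by $1$, the formula for $\psi$ gives the density $dG/dt$. Hence $\psi=(2n\tau\omega^2+o(1))t^{2n-1}$. Applying \eqref{eq:use} with $W=1$ and with $W=V_{m-3}-1$,
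\[
\frac d{dt}(G_M-G_N)=O(t^{2n-1+s}),\qquad\psi_M-\psi_N=\frac d{dt}(G_M-G_N)+o(t^{2n-1+s}).
\]

Combine these estimates with \eqref{eq:Z} and substitute $x=\mu t^n$, integrating by parts in the second line below. Omitting the index $m-3$, we find
\begin{align*}
\int Z^N\psi_N&=\tau\omega^2\mu^{-2}\,(2+o(1)),\\
\int Z^M(\psi_M-\psi_N)&=\tau\omega^2\mu^{-2-s/n}\,\Gamma(3+s/n)\,(g+o(1)),\\
\int(Z^M-Z^N)\psi_N&=\tau\omega^2\mu^{-2-s/n}\,\Gamma(3+s/n)\,(-2f+o(1)).
\end{align*}
So $p_m\sim4\tau/(3m)$, and the theorem holds with $c_{n,s}=\frac12\Gamma(3+s/n)(2/\omega)^{s/n}b_s>0$.
\end{proof}

\end{document}
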